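# Resilient Consensus Beyond the Fault Bound: Which Agents Can Be Protected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus algorithms guarantee agreement of all normally behaving agents as long as the adversaries respect a prescribed bound. When the bound fails, some normal agents may be lost. This paper determines which ones can be kept by deterministic synchronous protocols on a known network, with no limit on message size or computation. A specification lists $K$ possible adversary sets and, for each, the agents that must still reach consensus. We give a necessary and sufficient condition for a specification to be achievable on a digraph. On undirected graphs of $n$ agents the condition is finite, and whenever asymptotic consensus is possible, exact consensus is possible in $(K+1)^2n$ steps. On such graphs the worst-case time for exact consensus is $2^{\Theta(n)}$, and deciding achievability is coNP-complete. For undirected graphs that tolerate $F$-local adversaries, we also identify exactly the agents that a given coalition can drive to arbitrary values under every protocol with that tolerance. The condition extends to time-varying graphs in which each edge of a fixed graph recurs within a known window.

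## I. Introduction

In the *resilient consensus problem*, the normally behaving agents of a network must agree on a value in the convex hull of their initial states while other, unidentified agents behave arbitrarily. Algorithms of the Mean-Subsequence-Reduced (MSR) family [2], [3] solve this problem on sufficiently robust graphs. They assume that the adversary set is *$F$-local*, meaning that no normal agent has more than $F$ adversarial in-neighbors.

Usevitch and Panagou [1] asked what happens when this assumption is violated. They deduced from their leader-follower theorem that a well-placed coalition can act as a set of leaders and steer every agent running the sliding-window MSR algorithm to a value of its choice. That result concerns one algorithm. It leaves open how much of the damage is forced by the network, and which agents a better protocol could save.

Exact conditions are known when *all* normal agents must be saved. They cover complete networks [4], undirected graphs [5], [6], general families of adversary sets in complete networks [7], and digraphs [8], [9]. Each examines at most three adversary sets at a time.

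Less is known when some agents may be given up. *Almost-everywhere agreement* [10]–[12] bounds the number of lost agents on expanders and specially designed networks. In the *asymmetric trust* model, each agent names the adversary sets it must survive. Damgård et al. [13] treated synchronous broadcast in this model by a three-set condition, and [14] gives recent asynchronous algorithms, both for complete networks. Lee and Panagou [15] give sufficient conditions for a subset of the followers to track the leaders when robustness fails but the $F$-local bound holds. To our knowledge, no exact condition was known for saving a prescribed part of an arbitrary network.

It is not evident that a finite condition should exist. For Lamport's weak form of agreement, approximate solutions exist where exact ones do not [16]. Solvability of general synchronous Byzantine tasks is undecidable with only five processes [17].

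We consider deterministic synchronous protocols that know the network, and we make the following contributions:

- We introduce *split chains* and show that, on any digraph, a specification of the agents to be protected is achievable if and only if it has no split chain (Theorem 1).
- Our main result (Theorem 2) applies to all undirected graphs and to a class of specifications on digraphs. With $K$ scenarios, only chains of length at most $2K$ need to be examined, and asymptotic consensus implies exact consensus in $(K+1)^2n$ steps.
- For an undirected graph on which $F$-local adversaries can be tolerated, we determine which sets of agents can in addition be protected from a given coalition (Theorem 3). This answers the question of [1] on such graphs, for all protocols at once.
- We show that some achievable specifications on undirected graphs require $2^{\Omega(n)}$ steps for exact consensus (Theorem 4), and that achievability on undirected graphs is coNP-complete (Theorem 5).

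Sections II and III give the notation and the problem. Section IV proves the characterization, Section V applies it to coalitions, Section VI gives two small examples, and Section VII concludes. The two worst-case constructions are in the Appendix.

## II. Notation

A network is a digraph $\mathcal D=(\mathcal V,\mathcal E)$ with $n$ agents, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. It is *undirected* if $\mathcal E$ is symmetric. The in-neighbors of $i$ form the set $\mathcal V_i$, and $\mathcal J_i=\mathcal V_i\cup\{i\}$.

For $X\subset\mathcal V$ and $u\notin X$, let $\mathcal R_u(X)$ be the set of agents, including $u$, that have a directed path to $u$ avoiding $X$. In an undirected graph this is the component of $u$ after $X$ is deleted.

## III. Problem Formulation

Agent $i$ has a state $x_i[t]\in\mathbb R$ for $t=0,1,\dots$. In each step it sends a message to each out-neighbor and receives one, possibly empty, from each in-neighbor. Receivers know the sender of each message. A *protocol* gives each agent's messages and state as deterministic functions of its initial state and the messages it has received. These functions are otherwise unrestricted. Misbehaving agents are Byzantine: they may send arbitrary messages, and different ones to different neighbors.

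**Definition 1.** A *scenario* is a pair $s=(A_s,C_s)$ of disjoint subsets of $\mathcal V$ with $C_s\neq\emptyset$. The agents of $C_s$ are *protected*. An *execution of $s$* is one in which all agents outside $A_s$ follow the protocol. A *specification* $\Sigma$ is a nonempty set of scenarios, and $K=|\Sigma|$.

**Definition 2.** A protocol *achieves* $\Sigma$ if the following hold in every execution of every $s\in\Sigma$, for all $i,j\in C_s$:

1. *Safety:* for all $t$, $x_i[t]$ lies in the convex hull of the initial states of $\mathcal V\setminus A_s$.
2. *Agreement:* $x_i[t]-x_j[t]\to0$.

It achieves $\Sigma$ *in $\tau$ steps* if, in addition, $x_i[t]=x_j[\tau]$ for all $t\ge\tau$.

The protocol may depend on $\mathcal D$ and $\Sigma$, but the agents are not told which scenario is taking place.

**Problem 1.** Given $\mathcal D$ and $\Sigma$, determine whether $\Sigma$ is achievable, and in how many steps.

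**Remark 1.** Ordinary resilient consensus consists of the scenarios $(A,\mathcal V\setminus A)$ for all $F$-local $A\neq\mathcal V$. Further scenarios describe what must survive when the bound fails. The protected set depends on the adversary set and not on the messages it sends. This is the convention of [12]; the original definition in [10] also lets the lost agents depend on the execution.

One may also want all agents to agree when nobody misbehaves, and the agents protected by different scenarios to agree whenever those scenarios apply together, as in asymmetric trust. Both demands are expressed by the *completion*

$$\Sigma^+=\{(\emptyset,\mathcal V)\}\cup\{(A_s\cap A_{s'},\,C_s\cup C_{s'}) : s,s'\in\Sigma\}.$$

The lower bounds in the Appendix hold even for completions.

### A. Chains of Scenarios

For a scenario $s$, let $H_s=\bigcup_{u\in C_s}\mathcal R_u(A_s)$. Every in-neighbor of an agent of $H_s$ lies in $H_s\cup A_s$.

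**Definition 3.** A *chain* of length $m\ge1$ is a sequence $(s_0,u_1,s_1,\dots,u_m,s_m)$ with $s_k\in\Sigma$ and $u_k\in C_{s_{k-1}}\cap C_{s_k}$. Repetitions are allowed. Position $k$ *holds* the agents of $H_{s_k}$, and the pairs $(k,i)$ with $i\in H_{s_k}$ are the *copies* of $i$.

Let $\sim_0$ be the equivalence relation on copies generated by $(k-1,u_k)\sim_0(k,u_k)$ for $1\le k\le m$. Let $\sim_{r+1}$ be the equivalence relation generated by $\sim_r$ and the rule

$$(k,i)\sim_r(l,i),\quad j\in\mathcal V_i\cap H_{s_k}\cap H_{s_l}\quad\Longrightarrow\quad(k,j)\sim_{r+1}(l,j).\tag{1}$$

Let $\sim$ be the union of these relations. Positions $k$ and $l$ *share* $i$ if $(k,i)\sim(l,i)$.

**Definition 4.** A chain is *$r$-tied* if $(0,i)\sim_r(m,i)$ for some agent $i$. It is *tied* if it is $r$-tied for some $r$, and *split* otherwise.

A chain represents a sequence of executions in which $u_k$ cannot tell execution $k-1$ from execution $k$. Rule (1) says that if $i$ cannot tell two executions apart, then one step earlier neither could an in-neighbor that is normal in both and reports all it knows. Thus $\sim$ is the smallest equivalence relation that contains $\sim_0$ and is closed under (1). The construction is a directed form of Stallings folding [18].

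**Lemma 1.**

(a) In a chain of length $m$, the relations $\sim$ and $\sim_{mn}$ coincide.

(b) In the chain $(s,u,s',v,s'')$, positions $0,1$ share $\mathcal R_u(A_s\cup A_{s'})$, and positions $1,2$ share $\mathcal R_v(A_{s'}\cup A_{s''})$. The chain is tied if and only if these two sets intersect.

*Proof.* (a) Only copies of the same agent are identified, and each agent has at most $m+1$ copies. Hence there are at most $mn$ mergers of classes. Once a level brings no merger, no later level does.

(b) The sharing follows by applying (1) along paths. If the two sets intersect, transitivity ties the chain. If they are disjoint, these identifications already form an equivalence relation closed under (1), and it does not relate positions $0$ and $2$. ∎

For the ordinary problem with at most $F$ adversaries, Lemma 1(b) is the 3-reach condition of [8], [9].

## IV. Resilient Consensus of the Protected Agents

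The first lemma turns a split chain into an attack. It is the covering argument of Fischer, Lynch and Merritt [6], applied to the copies of a chain.

**Lemma 2.** Consider a chain $(s_0,u_1,\dots,u_m,s_m)$.

(a) Suppose the chain is split and a protocol achieves $\{s_1,\dots,s_m\}$. Then for any initial states and any $\xi\in\mathbb R$, there is an execution of $s_0$ from those states in which $x_{u_1}[t]\to\xi$.

(b) If the chain is not $\tau$-tied, no protocol achieves $\{s_0,\dots,s_m\}$ in $\tau$ steps.

*Proof.* In case (a), let $\approx_t$ be $\sim$ for all $t$. In case (b), let $\approx_t$ be $\sim_{\tau-t}$ for $t\le\tau$, let the given initial states all be $0$, and let $\xi=1$. In both cases $\approx_{t+1}$ refines $\approx_t$, and rule (1) takes $\approx_{t+1}$-equivalent copies to $\approx_t$-equivalent copies.

A copy that is $\approx_0$-equivalent to some $(0,i)$ starts from the given initial state of $i$. Every other copy starts from $\xi$. This includes all copies at position $m$.

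We run the protocol on the copies so that $\approx_t$-equivalent copies have the same history at time $t$. Suppose this holds at time $t$. Let $Q$ be an $\approx_{t+1}$-class of copies of $i$, and let $j\in\mathcal V_i$. If $j\in H_{s_l}$ for some $(l,i)\in Q$, deliver to all of $Q$ the message that $(l,j)$ sends to $i$. The choice of $l$ does not matter, since all these copies of $j$ are $\approx_t$-equivalent. If there is no such $l$, deliver the empty message. The members of $Q$ then have the same history at time $t+1$.

At position $k$, each agent of $H_{s_k}$ receives the correct messages from its in-neighbors in $H_{s_k}$, and its other in-neighbors lie in $A_{s_k}$. The agents outside $H_{s_k}\cup A_{s_k}$ send nothing to $H_{s_k}$. Let them follow the protocol, starting from the given states if $k=0$ and from $\xi$ otherwise. We obtain an execution of $s_k$ for each $k$.

In case (a), $u_k$ has the same trajectory in executions $k-1$ and $k$. Safety in execution $m$ gives $x_{u_m}[t]=\xi$. Agreement in executions $m-1,\dots,1$ then gives $x_{u_1}[t]\to\xi$. In case (b), the same reasoning at time $\tau$ gives $x_{u_1}[\tau]=1$, which violates safety in execution $0$. ∎

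For the converse we use Algorithm 1. Its parameters are functions $f_t(i,y)\in[0,1]$ of an agent $i$ and a binary array $y$. For a real array $y$, let $y^\theta$ have a $1$ where $y$ exceeds $\theta$ and a $0$ elsewhere.

> **Algorithm 1: Thresholded full information.**
>
> 1. Agent $i$ keeps an array $y_i[t]$, its *view*, with $y_i[0]=x_i[0]$. It sends its view to its out-neighbors and sets $y_i[t+1]=(y^i_j[t])_{j\in\mathcal J_i}$. Here $y^i_i[t]=y_i[t]$, and $y^i_j[t]$ is the array received from $j$. A message that is not a real array of the expected shape is replaced by the zero array.
> 2. At each designated update time $t$, agent $i$ sets
>
> $$x_i[t]=\int_0^\infty f_t(i,y_i[t]^\theta)\,d\theta-\int_{-\infty}^0\big(1-f_t(i,y_i[t]^\theta)\big)\,d\theta.\tag{2}$$
>
> At other times its state is unchanged.

**Theorem 1.** Let $\Sigma$ be a specification on a digraph.

(a) $\Sigma$ is achievable if and only if no chain is split.

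(b) $\Sigma$ is achievable in $\tau$ steps if and only if every chain is $\tau$-tied.

*Proof.* Necessity follows from Lemma 2, using initial states $0$ and $\xi=1$ for (a).

For sufficiency, call an execution of step 1 *binary* if all initial states and array entries are $0$ or $1$. Define a graph $\Gamma_t$ as follows. Each binary execution of a scenario $s$ contributes the vertices $(i,y_i[t])$, $i\in C_s$, and makes them pairwise adjacent. If all agents outside $A_s$ start from $b\in\{0,1\}$, these vertices are put in the set $Z_b$.

A path with $d$ edges from $Z_0$ to $Z_1$ gives a chain of length $d+1$ with executions $e_0,\dots,e_{d+1}$. Agent $u_k$ has the same view at time $t$ in $e_{k-1}$ and $e_k$. The normal agents start from $0$ in $e_0$ and from $1$ in $e_{d+1}$.

A view contains the previous view of the agent itself and of each normal in-neighbor. By induction on $r\le t$, the relation $(k,i)\sim_r(l,i)$ therefore implies that $y_i[t-r]$ is the same in $e_k$ and $e_l$. Taking $r=t$ shows that this chain is not $t$-tied.

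In case (b), it follows that no path of $\Gamma_\tau$ joins $Z_0$ to $Z_1$. Let $f_\tau$ be $0$ on the components that meet $Z_0$ and $1$ on the others, and update only at time $\tau$.

In case (a), Lemma 1(a) gives $(d+1)n>t$, so $d\ge\lfloor t/n\rfloor$. Update at every $t\ge n$, using

$$f_t=\min\big\{1,\ \operatorname{dist}_{\Gamma_t}(\cdot,Z_0)/\lfloor t/n\rfloor\big\}.$$

In both cases $f_t=b$ on $Z_b$. Outside $\Gamma_t$, let $f_t$ be $1$ on all-one arrays and $0$ otherwise. An all-$b$ view that belongs to $\Gamma_t$ lies in $Z_b$, so the integrals in (2) are finite.

Now take a real execution of $s$ in which the normal initial states have convex hull $[\underline x,\overline x]$. Thresholding all entries at $\theta$ gives a binary execution of $s$. For $i\in C_s$, the thresholded view lies in $Z_1$ if $\theta<\underline x$, and in $Z_0$ if $\theta\ge\overline x$. Hence at each update time

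$$x_i[t]=\underline x+\int_{\underline x}^{\overline x}f_t(i,y_i[t]^\theta)\,d\theta,$$

which proves safety. For every $\theta$, the thresholded views of two protected agents are adjacent in $\Gamma_t$. Their states are therefore equal in case (b), and differ by at most $(\overline x-\underline x)/\lfloor t/n\rfloor$ in case (a). ∎

Theorem 1 involves infinitely many chains, so by itself it gives neither a finite test nor a time bound. The next theorem gives both, under the following hypothesis.

**Definition 5.** A specification is *anchored* if, for each of its scenarios $s$, every agent of $H_s$ can be reached from $C_s$ by a directed path within $H_s$.

Every specification on an undirected graph is anchored. So is every specification on a digraph that protects all normal agents.

**Theorem 2.** Let $\Sigma$ be an anchored specification with $K$ scenarios on a digraph of $n$ agents. The following are equivalent:

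1. $\Sigma$ is achievable.
2. No chain of length at most $2K$ is split.
3. $\Sigma$ is achievable in $(K+1)^2n$ steps.

*Proof.* Statement 3 implies 1, and 1 implies 2 by Theorem 1. Assume 2. By Theorem 1(b), it suffices to show that every chain, of any length, is $(K+1)^2n$-tied.

*Step 1: each scenario has an anchor.* Consider the strongly connected components of the subgraph induced by $H_s$ that have no incoming edge in that subgraph. Since $\Sigma$ is anchored, each of them contains a protected agent $u$, and it then equals $\mathcal R_u(A_s)$. The chains $(s,u,s,v,s)$ are tied, so Lemma 1(b) shows that there is only one such component. Fix a protected agent $a_s$ in it.

There is a path within $H_s$ from $a_s$ to every agent of $H_s$. Applying (1) backwards along such a path shows that, in any chain, two positions with scenario $s$ that share some agent also share $a_s$.

*Step 2: shortcuts.* Fix a chain. Say that positions $k$ and $l$ are joined by an *$r$-link* if $(k,v)\sim_r(l,v)$ for some $v\in C_{s_k}\cap C_{s_l}$. Consecutive positions are joined by a $0$-link.

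Suppose $k_0,\dots,k_p$ are joined successively by $r$-links, where $1\le p\le2K$. Their scenarios and linking agents form a second chain, with relations $\sim'_\rho$. Induction on $\rho$ using (1) gives

$$(a,i)\sim'_\rho(b,i)\quad\Longrightarrow\quad(k_a,i)\sim_{r+\rho}(k_b,i).$$

The second chain is tied by assumption, and its relations stabilize at $\rho=pn$ by Lemma 1(a). Therefore

$$(k_0,i)\sim_{r+pn}(k_p,i)\quad\text{for some } i.\tag{3}$$

If $k_0$ and $k_p$ have the same scenario $s$, then Step 1, applied to the second chain, lets us take $i=a_s$ in (3).

*Step 3: induction on the number of scenarios.* We claim the following for $1\le h\le K$. If at most $h$ distinct scenarios occur at positions $k,\dots,l$, then $k$ and $l$ are joined by a sequence of at most $2h-1$ links of level $h^2n$.

Let $s=s_k$, and let $k=k_0<\dots<k_q\le l$ be all the occurrences of $s$ in this interval. The positions strictly between $k_{a-1}$ and $k_a$, if there are any, carry at most $h-1$ scenarios. For $h=1$ there are none. By induction, $k_{a-1}$ and $k_a$ are joined by at most $2h-1$ links of level $(h-1)^2n$. Since $(h-1)^2+(2h-1)=h^2$, Step 2 gives

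$$(k_{a-1},a_s)\sim_{h^2n}(k_a,a_s),\qquad a=1,\dots,q.$$

All these relations have the same level and the same agent. By transitivity, $k$ and $k_q$ are joined by a single $h^2n$-link, however large $q$ is.

If $k_q<l$, the positions $k_q+1,\dots,l$ carry at most $h-1$ scenarios. Then $k$ and $l$ are joined by at most $1+1+(2h-3)=2h-1$ links. This proves the claim.

Finally, apply the claim to the whole chain with $h=K$, and then apply (3). The chain is tied at level $K^2n+(2K-1)n<(K+1)^2n$. ∎

The same condition governs networks whose edges are only intermittently available.

**Corollary 2.1.** Let $\Sigma$ be anchored on $\mathcal D$, and suppose only the edges $\mathcal E[t]\subseteq\mathcal E$ are active at time $t$. If some chain is split, then $\Sigma$ is not achievable, even when the sequence $\mathcal E[t]$ is known. If no chain is split, the following hold without knowledge of the sequence.

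(a) If every edge of $\mathcal E$ is active at least once in every $T+1$ consecutive steps, for a known $T$, then $\Sigma$ is achievable in $(T+1)(K+1)^2n$ steps.

(b) If every edge of $\mathcal E$ is active infinitely often, some protocol brings the protected agents in finite time to a common constant value in the convex hull of the normal initial states. Safety is not claimed before that time.

*Proof.* Lemma 2(a) holds unchanged if messages are delivered only on active edges.

For (a), treat each block of $T+1$ steps as one step. Senders repeat their message throughout the block, and receivers keep the first message they get from each sender.

For (b), let $\tau=(K+1)^2n$. Agent $i$ keeps a table of the entries of $y_i[0],\dots,y_i[\tau]$, initially blank except for $y_i[0]$. In each step it sends the table on its active edges and to itself. It fills a blank entry when the appropriate sender first supplies a value, and never changes that entry again. Its state is (2), evaluated with $f_\tau$ on the current table and with blanks read as $0$.

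The tables are finite, so they eventually stop changing. Since every edge recurs, each entry that one normal agent copies from another then equals its source. The final tables are therefore the views of an execution of Algorithm 1 in the same scenario, and Theorem 2 applies. ∎

**Remark 2.** The ingredients of Theorem 1 are classical: full information [4], coverings [6], and sequences of indistinguishable executions [19]. A round-preserving characterization of a similar kind appears in [17] for general finite tasks, whose solvability is shown there to be undecidable. The main new step is the reduction to short chains in Theorem 2. One consequence is that, on any undirected graph, one can compute the least number of normal agents that must be given up against $F$ adversaries, in the sense of Remark 1. It suffices to test the finitely many specifications.

## V. Adversarial Implications

We now return to the question of [1]. Let $\mathcal B$ be a family of proper subsets of $\mathcal V$ with $\emptyset\in\mathcal B$, such as the family of $F$-local proper subsets. Put $\Sigma_{\mathcal B}=\{(B,\mathcal V\setminus B):B\in\mathcal B\}$, and call a protocol *$\mathcal B$-resilient* if it achieves $\Sigma_{\mathcal B}$. The next theorem states what such a protocol can also guarantee against a further coalition $S$.

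**Theorem 3.** Let $\mathcal D$ be undirected, let $\Sigma_{\mathcal B}$ be achievable, and let $\sigma=(S,C)$ be a scenario. Then $\Sigma_{\mathcal B}\cup\{\sigma\}$ is achievable if and only if the following hold for all $B,B'\in\mathcal B$ and all $u\in C\setminus B$:

(i) $\mathcal R_u(S\cup B)\not\subseteq B'$;

(ii) $\mathcal R_u(S\cup B)\cap\mathcal R_v(S\cup B')\neq\emptyset$ for all $v\in C\setminus B'$.

If (i) fails for $u$, then under every $\mathcal B$-resilient protocol, and from any initial states, $S$ can make $x_u[t]$ converge to any prescribed value.

*Proof.* Write $B$ for the scenario $(B,\mathcal V\setminus B)$, and call a position carrying such a scenario *ordinary*. All chains of $\Sigma_{\mathcal B}$ are tied. Lemma 1(b) therefore gives three facts in turn, for all $B,B',B''\in\mathcal B$:

- From the chains with scenarios $B,\emptyset,B'$, we have $B\cup B'\neq\mathcal V$.
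- From those with scenarios $B,B',B''$, we have $B\cup B'\cup B''\neq\mathcal V$.
- From those with scenarios $B,B',B$, deleting $B\cup B'$ leaves a connected graph.

By the third fact, two ordinary positions that share one agent share every agent they both hold. By the second, sharing an agent is then a transitive relation among ordinary positions.

If (ii) fails, the chain $(B,u,\sigma,v,B')$ is split. If (i) fails, choose $w\notin B\cup B'$. The set $\mathcal R_w(B\cup B')$ avoids $B'$, so the chain $(\sigma,u,B,w,B')$ is split. This proves necessity, and Lemma 2(a) gives the last assertion.

Now assume (i) and (ii), and take any chain. By (ii) with $B=B'=\emptyset$, the set $H_\sigma$ is connected. Two $\sigma$-positions that share one agent thus share all of $H_\sigma$.

Let $k<l$ be successive $\sigma$-positions. If $l=k+1$, they share the linking agent. Otherwise the ordinary positions $k+1$ and $l-1$, with scenarios $B$ and $B'$, share every agent they both hold. Position $k$ shares $\mathcal R_{u_{k+1}}(S\cup B)$ with $k+1$, and position $l$ shares $\mathcal R_{u_l}(S\cup B')$ with $l-1$. By (ii), $k$ and $l$ share an agent. Hence all $\sigma$-positions share $H_\sigma$.

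By (ii) again, any two ordinary positions that are adjacent to $\sigma$-positions share an agent. By transitivity, any two ordinary positions share every agent they both hold. The chain is therefore tied if its two ends are of the same kind.

Suppose instead that one end is $\sigma$ and the other is $B'$. Some $\sigma$-position is adjacent to an ordinary position $B$, through an agent $u$. By (i) there is an agent in $\mathcal R_u(S\cup B)\setminus B'$, and the two ends share it. So no chain is split, and Theorem 1 applies. ∎

For $C=\{u\}$, condition (ii) always holds. Each agent $u\notin S$ is thus in exactly one of two situations. Either some $\mathcal B$-resilient protocol keeps it safe from $S$ at all times, or $S$ can lead it to any value under every $\mathcal B$-resilient protocol.

In the $F$-local model with $F\ge1$, for example, an agent with at most $F$ neighbors outside $S$ is always lost: take $B$ to be those neighbors and $B'=\{u\}$. In contrast, on a complete graph with $n>3F$, any given coalition of fewer than $n-2F$ agents satisfies (i) and (ii) with $C=\mathcal V\setminus S$. All normal agents can be protected from it, although $2F+1$ agents suffice for the attack on MSR in [1].

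## VI. Examples

**Example 1: three adversary sets at a time are not enough.** Take a triangle on agents $1,2,3$. Add relays $1',2',3'$, with $j'$ adjacent to the two triangle agents other than $j$. At most one of the six agents misbehaves, and the normal triangle agents are protected.

Every chain $(s,u,s',v,s'')$ is tied. The two sets of Lemma 1(b) have $u$ or $v$ in common unless $A_s=\{v\}$ and $A_{s''}=\{u\}$. In that case, one of the two common neighbors of $u$ and $v$ lies outside $A_{s'}$ and belongs to both sets.

Now name scenarios by their adversary sets and consider the chain $(\{1\},3,\{2\},1,\{3\},2,\{1\})$. Its consecutive positions share $\{3,1',2'\}$, $\{1,2',3'\}$ and $\{2,3',1'\}$, respectively. The equivalence relation so generated is closed under (1) and does not relate the two ends. The specification is therefore not achievable.

**Example 2: Theorem 2 needs anchoring.** Take a directed cycle $z_0\to z_1\to z_2\to z_0$, a pair $p\leftrightarrow q$, and two agents $o_1,o_2$ that receive from these five and send to nobody. The scenarios are $\alpha=(\{q\},\{o_1\})$, $\omega=(\{p\},\{o_2\})$, and $(\{z_j\},\{o_1,o_2\})$ for $j\in\mathbb Z_3$.

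In any chain, consecutive positions share each of $p,q,z_0,z_1,z_2$ that they both hold. Since $\alpha$ and $\omega$ are never consecutive, an interior run of $\alpha$'s is flanked by two positions that hold both $p$ and $q$. These share $p$, and hence $q$. Thus all copies of $q$ are equivalent, and by symmetry so are all copies of $p$.

Only a chain with ends $\alpha$ and $\omega$ could therefore be split. Its classes of copies of the $z_j$ form a weakly connected digraph with in-degrees at most one, which has at most one cycle. The two ends thus share $z_0$, and the specification is achievable.

For odd $N\ge3$, consider the chain from $\alpha$ to $\omega$ whose position $k=1,\dots,N$ has adversary $z_{k+2}$, with links alternating between $o_1$ and $o_2$. Give each copy of $z_j$ a coordinate congruent to $j$ modulo $3$. Use $0,1,2$ at position $0$, use $k,k+1$ at position $k$, and use $N,N+1,N+2$ at the last position. By induction, $\sim_r$-equivalent copies of $z_j$ have equal coordinates, or both have coordinates at least $N-r$. The chain is thus not $(N-3)$-tied, so no fixed number of steps suffices. This is the phenomenon that Lamport found for weak agreement [16].

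## VII. Conclusion

We characterized the guarantees that deterministic synchronous protocols can give to a prescribed part of a known network. On undirected graphs the condition is finite, and asymptotic and exact consensus are achievable for the same specifications. The protocol that proves sufficiency exchanges full information, and we make no claim about its efficiency. Unknown topologies, safety at all times without a bounded window, and protected sets that depend on the execution are not covered.

## VIII. Appendix: Worst-Case Undirected Networks

In both constructions, a *basic* scenario $s$ is described by its protected agents and by the connected set $H_s$ that it holds. All other agents form $A_s$. Each scenario of the completion holds either all of $\mathcal V$ or the union of the sets held by one or two basic scenarios.

Since $K\le3^n$, Theorem 2 bounds the time for exact consensus by $2^{O(n)}$. The next theorem matches this bound up to the constant in the exponent.

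**Theorem 4.** For every $\ell\ge5$ and $n\ge30\ell+11$, there are a connected undirected graph on $n$ agents and a specification $\Sigma$ such that $\Sigma^+$ is achievable, but not in $2^{\ell-1}$ steps.

*Proof.* Let $N$ be the largest multiple of $5$ below $2^\ell$. For $0\le a\le N$, let $\beta_1(a),\dots,\beta_\ell(a)$ be the binary digits of $a$, and put $\beta_{\ell+\lambda}(a)=\beta_\lambda(a)$. Subscripts of $z$ and $v$, and superscripts of $g$ and $h$, are read modulo $5$.

The graph has a *hub* $p$ and a *rail*, which is a 5-cycle $z_0,\dots,z_4$. For each $j\in\mathbb Z_5$ it also has:

- a *port* $v_j$, adjacent to $z_{2j+1}$;
- *gates* $g^j_{\lambda,b}$ for $1\le\lambda\le\ell$ and $b\in\{0,1\}$, each adjacent to $v_j$ and to $z_{2j-1}=z_{2j+4}$;
- a *ladder* with layers $\{h^j_{\lambda,0},h^j_{\lambda,1}\}$ for $1\le\lambda\le2\ell$. Consecutive layers are completely joined, the first is joined to $v_j$, and the last is joined to $p$.

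This uses $30\ell+11$ agents. Any others are leaves attached to $p$. The agents $h^a_{\lambda,\beta_\lambda(a)}$ form a path $\Pi_a$ from $v_a$ to $p$, which spells $a$ twice.

For $0\le a<N$, the basic scenario $\sigma_a$ protects $v_a$ and $v_{a+1}$. It holds these two ports, the hub, the rail agents $z_{2a+1},\dots,z_{2a+4}$, the paths $\Pi_a$ and $\Pi_{a+1}$, and the gates

$$g^a_{\lambda,\,1-\beta_\lambda(a)}\quad\text{and}\quad g^{a+1}_{\lambda,\,\beta_\lambda(a+1)},\qquad1\le\lambda\le\ell.$$

Its *type* is $a\bmod5$. For $a\equiv a'\pmod5$, the choice of gates ensures that

$$\sigma_{a-1}\text{ and }\sigma_{a'}\text{ hold a common gate at }v_a\iff a\neq a'.\tag{4}$$

*Every chain of $\Sigma^+$ is tied.* Form a graph on the $\sim$-classes of rail copies, joining two classes if they contain adjacent agents at one position. It is connected, because consecutive positions share a rail agent. By (1), a class of $z_j$ has at most one neighboring class of $z_{j-1}$ and at most one of $z_{j+1}$.

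Say that the rail *closes* if this graph has a cycle through one class of each $z_j$. That cycle is then the whole graph, so all copies of each rail agent are equivalent and the chain is tied.

Suppose the rail does not close. Then no position holds the whole rail, so each position comes from basic scenarios of a single type. Divide the chain into maximal runs of equal type. The positions of a run share their rail agents and both ports. If there is only one run, the chain is tied.

Otherwise, two adjacent runs have types $j-1$ and $j$ in some order, and they share $v_j$ and $z_{2j+1}$. Suppose they contain $\sigma_{a-1}$ and $\sigma_{a'}$ with $a\equiv a'\equiv j$ and $a\neq a'$. By (4), the two positions share a gate, and hence also $z_{2j-1}$. The paths $z_{2j-1},z_{2j},z_{2j+1}$ and $z_{2j+1},\dots,z_{2j+4}$ would then close the rail.

Therefore each run repeats a single basic scenario, and adjacent runs carry $\sigma_{a-1}$ and $\sigma_a$ for some $a$. Any two consecutive positions then hold a common ladder path from their linking port to $p$. All positions share $p$, and the chain is tied. By Theorem 1, $\Sigma^+$ is achievable.

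*One chain is tied slowly.* Consider $(\sigma_0,v_1,\sigma_1,\dots,\sigma_{N-1},v_N,\sigma_0)$. Give the rail copies at position $k$ the coordinates $2k+1,\dots,2k+4$, congruent to their subscripts. Give each port or gate copy the coordinate of its rail neighbor. For $5\le d\le2N+1$, define an equivalence relation $\equiv_d$ between copies of the same agent at distinct positions:

- Rail, port and gate copies are equivalent if their coordinates are equal or are both at least $d$.
- Hub copies are equivalent if neither is at position $N$.
- Ladder copies in a layer $\lambda\le\ell$ are equivalent if their port copies are equivalent and their paths agree in layers $1,\dots,\lambda$.
- Ladder copies in a layer $\lambda>\ell$ are equivalent if their hub copies are equivalent and their paths agree in layers $\lambda,\dots,2\ell$.

We check that, for $d\ge8$, rule (1) takes $\equiv_d$ into $\equiv_{d-3}$.

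First consider edges among rail agents, ports and gates. Coordinates at one position differ by at most $3$, which settles the case where both coordinates are at least $d$. If the coordinates are equal and less than $d$, neither position is $N$. Equality of coordinates is preserved along every edge except possibly those between a port and a gate. Two port copies with equal coordinates lie at positions $a-1$ and $a$, and by (4) they have no common gate. A gate's coordinate is $2k+1$ or $2k+4$, which determines its position $k$. So the exceptional edges contribute nothing.

Along a ladder, including its end edges, the definition settles every edge except the one between layers $\ell$ and $\ell+1$. Equivalence in either of these two layers forces both paths to be the same $\Pi_a$. If neither position is $N$, the hub copies are equivalent and both port copies have coordinate $2a+1$. The copies are then equivalent in both layers. If one position is $N$, then $a\le1$, the hub copies are inequivalent, and the port copies have coordinates at most $3$ and at least $2N+1$. The copies are then equivalent in neither layer. This completes the check.

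Since $\sim_0$ is contained in $\equiv_{2N+1}$, the relation $\sim_r$ is contained in $\equiv_{2N+1-3r}$ as long as $2N+1-3r\ge5$. This inequality holds for $r=2^{\ell-1}$, because $N\ge2^\ell-4$. Coordinates at position $0$ are at most $4$, so no $\equiv_d$ relates positions $0$ and $N$. The chain is not $2^{\ell-1}$-tied, and Theorem 1(b) completes the proof. ∎

The last theorem shows that the test in Theorem 2 cannot be restricted to chains of a fixed length. It also cannot be replaced by a polynomial-time test unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** Deciding whether an explicitly listed specification on an undirected graph is achievable is coNP-complete, even for completions on connected graphs. For every $m$, there is an unachievable such specification in which all chains of length at most $m$ are tied.

*Proof.* By Theorem 2 and Lemma 1(a), a split chain of length at most $2K$ is a certificate of unachievability that can be checked in polynomial time.

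For hardness, take a CNF formula with $m\ge1$ nonempty clauses. There is one basic scenario for each occurrence of a literal, and there are two more, $\alpha$ and $\omega$. The graph has:

- adjacent agents $p$ and $q$;
- agents $o_1,\dots,o_{m+1}$, each adjacent to $p$ and $q$;
- a *wire*, which is a path $p,g_e,z_e,h_e,q$, for each variable $e$;
- a further wire, called a *guard*, for each basic scenario other than $\omega$;
- an agent $w_e$ adjacent to $p$ and $z_e$, for each variable $e$.

A scenario *sets* wire $e$ to $0$ by holding $g_e$ and $z_e$, and sets it to $1$ by holding $h_e$ and $z_e$. Each basic scenario protects the agents $o_c$ that it holds:

- Scenario $\alpha$ holds $p,o_1$ and sets every wire to $0$.
- Scenario $\omega$ holds $q,o_{m+1}$ and sets every wire to $1$.
- The scenario of a literal of variable $e$ in clause $c$ holds $p,q,o_c,o_{c+1},w_e$. It sets wire $e$ to the value that makes the literal true. It sets its own guard to $0$ and all other guards to $1$.

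Let $\Sigma$ be the set of basic scenarios. Its completion has polynomial size. We show that $\Sigma^+$ has a split chain if and only if the formula is satisfiable.

Suppose a chain is split. Consecutive positions share whichever of $p,q$ they both hold. Only $\alpha$ lacks $q$, only $\omega$ lacks $p$, and these two are never consecutive. As in Example 2, all copies of $p$ are equivalent, and so are all copies of $q$. The ends of the chain must therefore be $\alpha$ and $\omega$.

A position that sets wire $e$ to $0$ shares $z_e$ with the $\alpha$ end. A position that sets it to $1$ shares $z_e$ with the $\omega$ end. Hence no position holds a whole wire. Any two distinct basic scenarios set some guard differently, so every position is basic.

The chain must then pass through a literal of every clause, and its length exceeds $m$. Two positions with opposite literals of a variable $e$ would share $p$, $w_e$ and $z_e$, which would tie the chain. The literals visited are thus consistent, and the formula is satisfiable.

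Conversely, given a satisfying assignment, take the chain from $\alpha$ to $\omega$ through one true literal of each clause. Declare two copies of $z_e$ equivalent when their positions set wire $e$ to the same value. Declare all copies of each other agent equivalent. This relation contains $\sim_0$. It is closed under (1), because two positions that hold a common neighbor $g_e$, $h_e$ or $w_e$ of $z_e$ set wire $e$ to the same value.

The scenarios $\alpha$ and $\omega$ have only the agents $z_e$ in common, and they set every wire differently. The chain is therefore split, and Theorem 1 completes the reduction. ∎
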